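# Beyond Sealed Bids: When the Optimal Auction for Affiliated Values Can Run on an Ascending Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

When advertisers' values are affiliated and regular, the optimal ex-post truthful auction ranks them by conditional virtual value. With sealed bids, each advertiser must disclose its value and accept a price computed from bids it cannot see. We determine when this trust is unnecessary. We consider smooth, regular, affiliated priors with a fixed dependence pattern, as real-analytic priors have, and any matroid constraint on who can be served. Ascending auctions approach the optimal revenue for all means and scales of the values if and only if two conditions hold. Dependent bidders can never be served together, and within each block of dependent bidders the Jacobian of the virtual values has nonnegative proper principal minors. If either condition fails, then for some means and scales every obviously strategy-proof mechanism stays a fixed amount below the optimum. For one slot, our clock, AffClock, reproduces the optimal allocation on every finite bid grid under all affiliated normal and log-normal priors and under networks of log-concave demand shocks, with any number of asymmetric bidders. These markets therefore have auctions that are obviously strategy-proof, credible, and arbitrarily close to optimal. A demand shock with two regimes can violate the condition on minors with only three bidders.

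## 1 Introduction

An assistant is asked to recommend a tent, and several brands want the sponsored mention. They react to the same demand, so one brand's bid is informative about the others' values. Sheng and Guo [20] turn this information into revenue. Their auction, AffMyerson, fits a normal prior whose precision matrix is an M-matrix and runs the optimal ex-post auction of Roughgarden and Talgam-Cohen [19].

Its truthfulness depends on the platform following the rules. The winner has revealed its value, and its price depends on rival bids and a fitted model that it cannot audit. An ascending auction avoids this problem. A bidder watches its own price rise and leaves when the price exceeds its value. That strategy is right however the platform chooses the prices, and the winner never discloses its value.

The question is whether this safety costs revenue. It does not for independent values, or for symmetric affiliated values under standard conditions [13, 14, 19]. We answer it for asymmetric affiliated bidders.

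**The condition the clock needs, and where it comes from.** A clock can raise a bidder's price without loss only if that bidder cannot win at its current price. The natural candidate is the bidder with the lowest current virtual value. Under affiliation, however, two rivals with higher values lower each other's virtual values, and both may fall below the candidate's. Myerson's regularity does not prevent this, because it concerns one value at a time.

What is needed is regularity for groups: when several values rise, at least one of the corresponding virtual values does not fall. This is a condition on the principal minors of the Jacobian of the virtual values, and Myerson's regularity is its $1\times1$ case. For normal priors the two halves of the M-matrix condition play separate roles. The signs make the optimal auction truthful, and positive definiteness makes it ascending.

**Contributions.**

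1. **An exact characterization.** For smooth, regular, affiliated priors with a fixed dependence pattern, and for every matroid, we characterize when ascending auctions approach the optimal revenue at all means and scales (Theorem 5.4). When the condition fails, no other obviously strategy-proof format closes the gap at every choice of means and scales.
2. **A clock for the standard one-slot models.** AffClock implements the optimal allocation on any finite bid grid under affiliated normal and log-normal priors and under log-concave shock networks (Theorems 5.1 and 6.1). In particular, it implements AffMyerson on any such grid.
3. **Credibility with correlated values.** In those markets, an auction that is exactly credible and obviously strategy-proof comes within any $\varepsilon>0$ of the optimum (Corollary 5.2).
4. **Two natural failures.** The conclusion fails for some means whenever two dependent normal bidders can win together. With one slot, it fails for some means and scales under a regular two-regime prior once the number of bidders passes an explicit threshold (Section 6).

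## 2 Related Work

**Ascending auctions and revenue.** For independent values, Myerson's auction [17] can be run by raising virtual values, following the marginal-revenue view of Bulow and Roberts [4]. Lopomo [13, 14] and Roughgarden and Talgam-Cohen [19] prove optimality of the English auction in symmetric affiliated models. Ronen's lookahead auction [18] is ascending and earns half the optimum under any correlation. Sornwanee [21] analyzes a closely related clock for i.i.d. values. Gkatzelis et al. [7] give prior-free clock approximations for interdependent values. We know of no earlier characterization of optimal clocks for asymmetric affiliated bidders.

**Efficient English auctions.** The closest ideas concern efficiency with interdependent values. Krishna [11] gives conditions under which the English auction is efficient with more than two bidders. Birulin and Izmalkov [3] and Dubra, Echenique and Manelli [5] identify conditions on simultaneous increases of several signals. Hernando-Veciana and Michelucci [8] treat the two-bidder second best. Our joint regularity is an analogue, for virtual values, of the own-effect property in [5]. Those papers place conditions on valuations and study one auction format. We derive the condition from the prior, and our converse bounds the revenue of all obviously strategy-proof mechanisms.

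**Simplicity and trust.** Li [12] introduced obvious strategy-proofness. It accounts for the more truthful bidding observed in clock auctions, including with affiliated private values [9]. Milgrom and Segal [15] develop the theory of clock auctions, and Akbarpour and Li [1] study credibility for independent values. Corollary 5.2 uses the latter's argument. Restricting a mechanism to a few types, as we do in Lemma 5.3, is a standard method [2, 12]. The passage from minors to a global property is due to Gale and Nikaido [6], and we include a proof of the case we need.

## 3 Model and Preliminaries

### 3.1 Environment

Bidder $i\in\{1,\dots,n\}$ has a private value $s_i\in I_i=(\underline s_i,\infty)$, where $\underline s_i\ge-\infty$. Write $I=\prod_iI_i$, and let $e_i$ be the $i$th unit vector.

The sets of bidders that can be served form a matroid in which every singleton is feasible. One slot and $k$ identical slots are examples. Two bidders are *exclusive* if they cannot be served together. By the exchange axiom, this relation is transitive on distinct bidders.

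For a density $f$ on $I$, the conditional inverse hazard rate and the conditional virtual value are
$$m_i(s)=\int_0^\infty\frac{f(s+te_i)}{f(s)}\,dt,\qquad \psi_i(s)=s_i-m_i(s).$$

**Assumption 1 (Affiliated prior).** The density $f$ is positive and continuous, and $f(s\vee s')f(s\wedge s')\ge f(s)f(s')$ for all $s,s'$. Each $m_i$ is finite and continuous, and $\mathbb E\max(s_i,0)<\infty$.

Assumption 1 holds throughout. It makes $f(s+te_i)/f(s)$ nondecreasing in $s_j$ for $j\ne i$ and $t\ge0$. Hence $\psi_i$ is nonincreasing in every rival's value, a property called *cross-monotonicity*. The prior is *regular* if each $\psi_i$ is nondecreasing in $s_i$.

A mechanism is *admissible* if it is ex-post incentive compatible, is ex-post individually rational, and never pays a bidder. Let $\mathrm{OPT}$ be the supremum of expected revenue over admissible mechanisms, including randomized ones. Let
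$$V(s)=\max_{X\text{ feasible}}\ \sum_{i\in X}\psi_i(s).$$

The *greedy rule* ranks bidders by virtual value, breaking ties by index. In that order, it serves each bidder with a nonnegative virtual value whose addition keeps the served set feasible. On a matroid this attains $V(s)$. It serves $i$ exactly when $\psi_i(s)\ge0$ and $i$ is not in the span of the bidders ranked above it.

**Lemma 3.1 (The benchmark [17, 19, 20]).** *An admissible mechanism with allocation probabilities $x_i$ earns at most $\mathbb E\sum_ix_i\psi_i$. Equality holds if it is deterministic and charges threshold prices. Hence $\mathrm{OPT}\le\mathbb EV$, with equality for regular priors.*

Proof: Appendix S1.

### 3.2 Ascending and Obviously Strategy-Proof Auctions

In an *ascending auction* the platform makes a bounded number of private price offers, chosen adaptively. Each bidder's offers strictly increase, and a bidder who refuses one leaves for good. At the end the platform serves a feasible set of remaining bidders. Each pays the last price it accepted, which must be nonnegative, and everyone else pays nothing. Earlier offers may be negative, which lets the platform learn negative values.

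More generally, consider a deterministic extensive-form mechanism of finite depth, with a strategy prescribed for each value. It is *obviously strategy-proof* (OSP) if, wherever a deviation first departs from the prescribed strategy, the worst outcome of complying is at least as good as the best outcome of deviating [12]. We use only this consequence.

> **(O)** Suppose profiles $s$ and $s'$ reach a common node where bidder $i$ moves, and the values $s_i$ and $s_i'$ act differently there. Then a bidder $i$ with value $s_i$ weakly prefers the outcome at $s$ to the outcome at $s'$.

An ascending auction is admissible and OSP when bidders accept exactly the prices that do not exceed their values. Complying never yields negative utility, and a first deviation never leads to positive utility.

Let $\mathrm{ASC}$ be the supremum of revenue over ascending auctions. Let $\mathrm{OBV}$ be the supremum over admissible OSP mechanisms and lotteries over them. Then
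$$\mathrm{ASC}\le\mathrm{OBV}\le\mathrm{OPT}.$$

## 4 The AffClock Mechanism

### 4.1 Joint Regularity

Partition the bidders into mutually independent *groups*, so that $\psi_i$ depends only on the values in $i$'s group. With one slot, a single group containing everyone is always allowed.

**Definition 4.1 (Joint regularity).** A group $B$ is *jointly regular* if the following holds for every nonempty $T\subseteq B$ with $T\ne B$ or $|T|=1$. If $s\le s'$ differ exactly on $T$, and $\psi_j(s)\ge0$ for all $j\in T$, then $\psi_j(s')\ge\psi_j(s)$ for some $j\in T$.

### 4.2 Allocation and Payment

Fix finite nonempty price sets $G_i\subset I_i$, and let $G=\prod_iG_i$. AffClock opens by offering each bidder $p_i=\min G_i$. Those who accept form the active set $A$. It then ranks bidders by the virtual values $\psi(p)$ at the current price vector and applies the first rule that fits.

1. If an active bidder has a negative virtual value, select one such bidder.
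2. If some group has two or more active members, select its lowest-ranked active member.
3. If $A$ is infeasible, take a minimal infeasible subset of $A$ and select its lowest-ranked member.
4. Otherwise stop, and serve every $i\in A$ at price $p_i$.

The selected bidder $i$ is offered the next price in $G_i$. If it accepts, $p_i$ is updated. If it refuses, or no higher price exists, it leaves $A$ and $p_i$ stays unchanged. The rules are then applied again. There are at most $\sum_i|G_i|$ selections.

With one slot and one group, the rule is simple. Raise the price of the bidder with the lowest virtual value until at most one bidder remains and no remaining virtual value is negative.

## 5 Theoretical Analysis

We first show when the clock is optimal, then identify an obstruction to all OSP mechanisms, and finally show that the two results meet.

### 5.1 Optimality and Credibility

**Theorem 5.1 (The clock is optimal).** *Suppose every group is jointly regular and its members are pairwise exclusive.*

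1. *At every profile in $G$, AffClock serves the same bidders as the greedy rule. Each winner pays its lowest winning bid in $G_i$.*
2. *Along a suitable sequence of grids, its revenue tends to $\mathbb EV$. Hence $\mathrm{ASC}=\mathrm{OPT}$.*

Proof: Appendix S2. Part 1 uses only the virtual values given to the clock, so it also holds when they come from a fitted prior that satisfies the hypotheses.

Following [1], call a deviation by the platform *safe* if what each bidder sees could have occurred under the announced rules for some rival values. A bidder sees its own offers, whether it is served, and its own payment. An auction is *credible* if no safe deviation raises expected revenue.

**Corollary 5.2 (No trust is needed).** *If $\mathrm{ASC}=\mathrm{OPT}$, then for every $\varepsilon>0$ some ascending auction is credible, is OSP, and earns at least $\mathrm{OPT}-\varepsilon$.*

*Proof.* Choose a finite grid that supports an ascending auction with revenue at least $\mathrm{OPT}-\varepsilon$. Among the finitely many ascending auctions on this grid, take one of maximum revenue.

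A safe deviation must offer increasing prices from the grid and stop after a refusal. It must charge only winners, at their last accepted nonnegative prices. It is therefore an ascending auction on the same grid, or a lottery over such auctions, and earns no more. ∎

### 5.2 Deadlocks

Bidder $i$ *wins strictly* at $s$ if it belongs to every feasible set attaining $V(s)$. It *loses strictly* if it belongs to none. Both conditions are open, by continuity.

A *deadlock* consists of a profile $p$, a nonempty set $K$ of bidders, and two profiles $w^i,u^i\ge p$ for each $i\in K$. All these profiles agree with $p$ outside $K$, and:

- $w^i_i=p_i$, and $i$ wins strictly at $w^i$;
- $u^i_i>p_i$, and $i$ loses strictly at $u^i$.

Every bidder in $K$ may still win at its current price, and none has a final price. No bidder can safely be asked first.

**Lemma 5.3 (A deadlock costs revenue).** *If a deadlock exists, then $\mathrm{OBV}<\mathbb EV$.*

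Proof: Appendix S3. The bound is on the supremum, so finer prices, more rounds and randomization do not remove the gap.

### 5.3 The Characterization

**Assumption 2 (Smoothness and a fixed pattern).** The density $f$ is $C^2$ and each $m_i$ is $C^1$. For each pair $i\ne j$, the derivative $\partial_i\partial_j\log f$ either vanishes identically or is positive on a dense set.

Affiliation makes these derivatives nonnegative. The pattern condition therefore holds whenever $f$ is real-analytic, and whenever all the derivatives are positive.

Join $i$ and $j$ by an edge if $\partial_i\partial_j\log f\not\equiv0$, and call the connected components *blocks*. The density factors over blocks, so they are mutually independent. Let $J(s)=(\partial\psi_i/\partial s_j)_{i,j}$, and write $J_T$ for its principal submatrix on $T$.

A *version* of the prior is the law of $(\mu_i+a_is_i)_i$, for any $\mu\in\mathbb R^n$ and $a_i>0$. Versions describe markets with the same dependence but different levels and spreads of value, as arise across conversations.

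**Theorem 5.4 (Exact condition).** *Let the prior be regular and satisfy Assumptions 1 and 2. The following are equivalent.*

1. *$\mathrm{ASC}=\mathrm{OPT}$ for every version.*
2. *$\mathrm{OBV}=\mathrm{OPT}$ for every version.*
3. *Every block $B$ satisfies both conditions below.*
   - *(a) Its members are pairwise exclusive.*
   - *(b) $\det J_T(s)\ge0$ for every $s\in I$ and every nonempty $T\subsetneq B$.*

Proof: Appendix S4. With one slot and one block, the condition says that all principal minors of $J$ of order at most $n-1$ are nonnegative. For two bidders this is just regularity.

Three bidders show why a negative minor matters. Suppose $\det J_{\{1,2\}}<0$ and bidder 3 is joined to bidder 1. Means and scales can be chosen so that, near one profile:

- bidder 1 wins if no value rises;
- bidder 2 wins if only $s_3$ rises, because $\psi_1$ falls;
- bidder 3 wins if $s_1$ and $s_2$ rise together, because both of their virtual values fall.

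Each wins without any rise in its own value, which produces a deadlock.

## 6 Prior Families

We now check the conditions on standard models. Proofs are in Appendix S5.

An *affiliated normal* vector has a positive definite precision matrix $Q$ with $Q_{ij}\le0$ for $i\ne j$.

A *log-concave shock network* is a vector $Y_i=\mu_i+d_iX_i$, for $i\le n$, with $d_i>0$. Here $(X_1,\dots,X_N)$, for some $N\ge n$, has a density proportional to
$$\prod_ag_a(x_a)\prod_{a<b}g_{ab}(x_a-x_b).$$
Each factor is positive and log-concave on $\mathbb R$, and constants are allowed. Coordinates beyond $n$ are hidden shocks. One example is $Y_i=\mu_i+d_i(\theta+\epsilon_i)$, where $\theta$ and the $\epsilon_i$ are independent with positive log-concave densities. Nested market, category and brand shocks are another.

**Theorem 6.1 (One slot).** *Let $Y$ be an affiliated normal vector or a log-concave shock network. Let the values be $s=Y$, or $s=(e^{Y_i})_i$ provided these have finite means. Then the set of all bidders is jointly regular. With one slot, Theorem 5.1 and Corollary 5.2 therefore apply.*

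No symmetry is needed. The log-normal case needs no bound on the conditional spread, because Definition 4.1 involves only nonnegative virtual values.

**Corollary 6.2 (Several slots).** *Fix a matroid and the precision matrix $Q$ of an affiliated normal prior. Then $\mathrm{OBV}=\mathrm{OPT}$ for every mean vector if and only if $Q_{ij}=0$ whenever distinct bidders $i$ and $j$ can be served together. In that case $\mathrm{ASC}=\mathrm{OPT}$ as well.*

The last example has a demand shock with two regimes.

**Proposition 6.3 (Two regimes).** *Fix $\lambda>1$, $n\ge2$ and one slot. A hidden fair coin decides whether the values are i.i.d. exponential with rate $1$ or with rate $\lambda$. Put $\kappa=(\lambda-1)^2/(4\lambda)$. This prior is affiliated, and it is regular exactly when $\kappa\le1$. When it is regular, $\mathrm{OBV}=\mathrm{OPT}$ for every version if and only if*
$$(n-1)\kappa\le1.$$

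For $\lambda=4$ we have $\kappa=9/16$. So there is a regular, affiliated, three-bidder market in which every admissible OSP mechanism falls a fixed amount short of the optimum.

## 7 Scope and Limitations

Five limitations remain.

1. Values are private and affiliated, and the benchmark is the best ex-post mechanism. The characterization assumes regularity and does not treat ironing.
2. Finite clocks approach the continuous optimum as the grid is refined, which takes more rounds.
3. The converse gives a gap for some version of the prior, and the gap may be small. It cannot hold for every version, since in symmetric markets the English auction can be optimal.
4. The converse concerns obvious strategy-proofness. Whether the same condition is necessary for credible strategy-proof auctions remains open.
5. We treat a single auction. Incentives to distort the data from which a prior is fitted are outside the model.

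# Supplementary Material

## S1 The revenue benchmark (Lemma 3.1)

Fix $i$ and $s_{-i}$, and let $\alpha=\max(\underline s_i,0)$. A bidder with a negative value is never served, because payments and utilities are both nonnegative. By the envelope formula and individual rationality, the payment at a value $v>\alpha$ is at most
$$v\,x_i(v)-\int_\alpha^vx_i(t)\,dt.$$
Threshold prices attain this bound.

By Tonelli's theorem, the expectation of the integral term is $\mathbb E[x_im_i]$. The same calculation gives
$$\mathbb E\big[m_i\mathbf 1\{s_i\ge0\}\big]=\mathbb E\max(s_i-\alpha,0)<\infty.$$
Thus $\sum_i|\psi_i|\mathbf 1\{s_i\ge0\}$ is integrable. Summing over bidders proves the revenue bound.

Now let the prior be regular. When a winner of the greedy rule raises its value, its virtual value does not fall and no rival's rises. The set ranked above it can only shrink, so it still wins. Winners satisfy $s_i>\psi_i\ge0$, so thresholds are nonnegative. The greedy rule with threshold prices is therefore admissible and earns $\mathbb EV$. ∎

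## S2 Correctness of the clock (Theorem 5.1)

Fix any $s\in I$. Let $A_0$ be the set of bidders who accept the opening offer. For $i\in A_0$, let $b_i$ be the largest point of $G_i$ not exceeding $s_i$. For $i\notin A_0$, let $b_i=\min G_i$. Let $X$ be the set served by the greedy rule at $b$ when only bidders in $A_0$ are eligible. We show that the clock serves $X$.

Throughout the auction $b\ge p$, with equality at every inactive bidder. A selected bidder $i$ leaves exactly when $b_i=p_i$.

**Only losers leave.** Suppose $i$ is selected and $b_i=p_i$. Cross-monotonicity gives $\psi_i(b)\le\psi_i(p)$.

*Rule 1.* Here $\psi_i(b)<0$, so $i\notin X$.

*Rule 2.* All active virtual values at $p$ are nonnegative. Let $B$ be the group of $i$, and put $T=\{j\in B:b_j>p_j\}$. Then $T\subseteq A\setminus\{i\}$.

If $T$ is nonempty, apply joint regularity to $p$ and the profile that equals $b$ on $B$ and $p$ elsewhere. This gives $j\in T$ with $\psi_j(b)\ge\psi_j(p)$. If $T$ is empty, any other active $j\in B$ satisfies the same inequality.

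In both cases $j$ outranks $i$ at $p$, and hence at $b$. The two are exclusive, so $j$ spans $i$ and $i\notin X$.

*Rule 3.* Each group now has at most one active member. The singleton case of joint regularity gives
$$\psi_j(b)\ge\psi_j(p)\ge0\qquad\text{for all }j\in A.\tag{S1}$$
The other members of the chosen minimal infeasible set therefore still outrank $i$ at $b$. They span $i$, so $i\notin X$.

**Everyone who remains wins.** At the end, $X\subseteq A$, the set $A$ is feasible, and (S1) holds. For $j\in A$, the set $X\cup\{j\}$ is feasible and $\psi_j(b)\ge0$, so the greedy rule cannot have skipped $j$. Hence $X=A$.

**Prices.** A winner pays $p_j>\psi_j(p)\ge0$. With any value at least $p_j$, it would give the same answers and win. With any lower value, the run would be the same until it refused an offer. So $p_j$ is its threshold. If $s\in G$, then $b=s$ and everyone is eligible, which proves part 1.

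**Revenue.** For large $k$, use the grids $G_i=I_i\cap2^{-k}\mathbb Z\cap[-k,k]$. For each fixed $s$, everyone is eventually eligible, and $b\to s$. From then on,
$$V(s)\ \ge\ \sum_{i\in X}\psi_i(s)\ \ge\ V(b)-\sum_i|\psi_i(s)-\psi_i(b)|.$$
The right side tends to $V(s)$ by continuity. Winners have nonnegative values, so the integrable function from Appendix S1 dominates the middle term. By Lemma 3.1 and dominated convergence, revenue tends to $\mathbb EV$. Since $\mathrm{ASC}\le\mathrm{OPT}\le\mathbb EV$, part 2 follows. ∎

## S3 Deadlocks (Lemma 5.3)

Fix a deterministic admissible OSP mechanism. Its losers pay zero.

**Step 1: the mechanism makes a wrong decision.** Suppose that, for every $i\in K$, it serves $i$ at $w^i$ and does not serve $i$ at $u^i$. Let $D_j$ be the set of $j$th coordinates of these $2|K|$ profiles, and let $D=\prod_jD_j$. Then $D_j=\{p_j\}$ for $j\notin K$, and $\min D_j=p_j$ for $j\in K$.

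The outcome is not constant on $D$, so there is a first node at which the paths of profiles in $D$ separate. Every profile in $D$ reaches this node. Its mover $i$ belongs to $K$, and some $v\in D_i$ with $v>p_i$ acts differently from $p_i$.

At $w^i$, bidder $i$ is served at a price of at most $p_i$. This outcome is worth at least $v-p_i>0$ to a bidder with value $v$.

At $(v,u^i_{-i})\in D$, bidder $i$ either loses or pays at least $u^i_i$. A lower price would let the value $u^i_i$ gain by imitating $v$. Since $u^i_i>p_i$, its utility is below $v-p_i$ in both cases. This contradicts (O).

**Step 2: the error has a fixed cost.** Add one vector $y\in[-\epsilon,\epsilon]^n$ to all profiles of the deadlock. By continuity, we can choose $\epsilon,\gamma>0$ such that for every such $y$:

- the shifted profiles lie in $I$ and form a deadlock;
- any feasible set that omits $i$ at $w^i+y$, or includes $i$ at $u^i+y$, falls short of $V$ by at least $\gamma$.

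Let $L=V-\sum_ix_i\psi_i\ge0$. Applying Step 1 to each shifted deadlock gives
$$\sum_{i\in K}\big[L(w^i+y)+L(u^i+y)\big]\ge\gamma.$$
Let $f_0>0$ be a lower bound for $f$ on these $2|K|$ compact cubes. The integral of each term over $y$ is at most $\mathbb EL/f_0$. Therefore
$$\mathbb EL\ \ge\ \frac{\gamma f_0(2\epsilon)^n}{2|K|}.$$

This constant does not depend on the mechanism. By Lemma 3.1, every admissible OSP mechanism earns at least this much less than $\mathbb EV$. So does every lottery over them. ∎

## S4 The characterization (Theorem 5.4)

Let $\xi$ denote the original values. In the version $s_i=\mu_i+a_i\xi_i$, bidder $i$ has virtual value
$$\mu_i+a_i\psi_i(\xi).\tag{S2}$$
The Jacobian is conjugated by the diagonal matrix with entries $a_i$. Every version therefore has the same graph and the same principal minors, and it inherits regularity and both assumptions. The change of variables is increasing in each coordinate, so we can describe deadlocks in terms of $\xi$.

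Statement 1 implies statement 2 because $\mathrm{ASC}\le\mathrm{OBV}\le\mathrm{OPT}$. We show that 3 implies 1, and that the failure of either part of 3 contradicts 2.

### S4.1 Nonnegative minors give joint regularity

Assume statement 3, and use the blocks as groups. Let $T$ be as in Definition 4.1. All principal minors of $J_T$ are nonnegative, by 3(b) or by regularity.

Suppose $s\le s'$ differ exactly on $T$, and $\psi_j(s')<\psi_j(s)$ for all $j\in T$. Choose $\epsilon,c>0$ so that $F_j(q)=\psi_j(q)+\epsilon q_j$ satisfies $F_j(s')\le F_j(s)-c$ for all $j\in T$. Define
$$Z=\{q:\ s\le q\le s',\ \text{and }F_j(q)\le F_j(s)-c\text{ whenever }q_j>s_j\}.$$

The set $Z$ is closed and contains $s'$. The point $s$ is isolated in it, by continuity. Hence some $q\in Z\setminus\{s\}$ has the smallest coordinate sum. Put $U=\{j:q_j>s_j\}$, a nonempty subset of $T$.

By cross-monotonicity we can write $J_U(q)=\beta\,\mathrm{Id}-C$, with $\beta>0$ and $C$ entrywise nonnegative. Let $\rho(C)$ be the spectral radius of $C$. By Perron–Frobenius, $\beta-\rho(C)$ is a real eigenvalue of $J_U(q)$.

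The polynomial $\det(J_U(q)+t\,\mathrm{Id})$ is monic, and its other coefficients are sums of principal minors. It is therefore positive for $t>0$. So $J_U(q)$ has no negative eigenvalue, and $\rho(C)\le\beta$. It follows that
$$d=(J_U(q)+\epsilon\,\mathrm{Id})^{-1}\mathbf 1=\sum_{k\ge0}\frac{C^k\mathbf 1}{(\beta+\epsilon)^{k+1}}$$
is strictly positive.

Extend $d$ by zero outside $U$. For $j\in U$, the derivative of $F_j$ at $q$ in direction $-d$ equals $-1$. For small $t>0$, the point $q-td$ thus lies in $Z\setminus\{s\}$ and has a smaller sum. This is a contradiction.

Every block is therefore jointly regular. The same argument applies to every version, and Theorem 5.1 gives statement 1.

### S4.2 Edges give strictly negative entries

Let $\Omega$ be the set on which $\partial_i\partial_j\log f>0$ for all edges. It is open and dense by Assumption 2. For $j\ne i$,
$$\partial_j\log\frac{f(\xi+te_i)}{f(\xi)}=\int_0^t\partial_i\partial_j\log f(\xi+ve_i)\,dv.$$

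If $\{i,j\}$ is not an edge, this vanishes, so $J_{ij}\equiv0$. If it is an edge and $\xi\in\Omega$, it is positive for all $t>0$. The difference quotients of the integrand defining $m_i$ are nonnegative, so Fatou's lemma gives $\partial_jm_i(\xi)>0$. Thus $J_{ij}<0$ on $\Omega$ for every edge.

### S4.3 A deadlock when 3(a) fails

Suppose some block is not pairwise exclusive. Exclusiveness is transitive, so some edge $\{i,j\}$ is a feasible set.

Take $p\in\Omega$ and keep all scales equal to one. For small $\eta>0$, we have $\psi_i(p+\eta e_j)<\psi_i(p)$, and likewise with $i$ and $j$ exchanged. Choose $\mu_i$ so that
$$\mu_i+\psi_i(p)>0>\mu_i+\psi_i(p+\eta e_j),$$
and choose $\mu_j$ in the same way. Set
$$w^i=w^j=p,\qquad u^i=p+\eta e_j+\epsilon e_i,\qquad u^j=p+\eta e_i+\epsilon e_j.$$

For small $\epsilon>0$, bidder $i$ has a negative virtual value at $u^i$, and so does $j$ at $u^j$. Make all other shifts so negative that the other bidders have negative virtual values at these three profiles. The unique optimal set at $p$ is then $\{i,j\}$. This is a deadlock with $K=\{i,j\}$.

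### S4.4 A deadlock when 3(a) holds and 3(b) fails

By continuity, $\det J_T(p)<0$ for some $p\in\Omega$ and some $T\subsetneq B$. Write $J=J(p)$.

The matrix $J_T$ is block diagonal over the components of the graph induced on $T$. One component has a negative determinant, so we may assume that $T$ is connected. Since $B$ is connected, some $k\in B\setminus T$ is adjacent to $T$.

Label $T=\{1,\dots,r\}$ so that each $\ell\in T$ has a neighbor in $\{k,1,\dots,\ell-1\}$. Give $k$ the label $r+1$, and let $K=\{1,\dots,r+1\}$.

**Step 1: directions.** We construct nonnegative vectors $\delta^0,\dots,\delta^r$, supported on $K$, such that
$$\delta^h_{h+1}=0,\qquad (J\delta^h)_\ell<0\quad\text{for }1\le\ell\le h.\tag{S3}$$
Direction $\delta^h$ lowers the first $h$ virtual values and leaves the value of bidder $h+1$ unchanged.

Take $\delta^0=0$. For $1\le h<r$, take
$$\delta^h=e_k+\sum_{j=1}^{h-1}\theta^je_j,\qquad 0<\theta<1.$$
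Fix $\ell\le h$. The diagonal term of $(J\delta^h)_\ell$ is at most $J_{\ell\ell}\theta^\ell$, and all other terms are nonpositive. An earlier neighbor $j$ of $\ell$ contributes at most $-|J_{\ell j}|\theta^{\ell-1}$, with $J_{\ell j}\ne0$. So (S3) holds for small $\theta$.

For $h=r$ we use the negative minor. Write $J_T=\beta\,\mathrm{Id}-C$, with $C$ nonnegative and irreducible. If $\rho(C)\le\beta$, all eigenvalues of $J_T$ would have nonnegative real part, forcing $\det J_T\ge0$. Hence $\rho(C)>\beta$. The positive Perron vector $d$ of $C$ then satisfies $J_Td=(\beta-\rho(C))d<0$. Let $\delta^r$ be $d$ extended by zero. It vanishes at $k=r+1$, as required.

**Step 2: scales.** Put $t_0=0$. Choose positive numbers $a_1,t_1,a_2,t_2,\dots,a_r,t_r,a_{r+1}$ in this order, taking each $a_\ell$ small enough and each $t_h$ large enough that
$$\begin{aligned}
|a_\ell t_h(J\delta^h)_\ell|&\le\tfrac14&&\text{for }h<\ell,\\
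a_\ell t_h(J\delta^h)_\ell&\le-(r+2)&&\text{for }\ell\le h.
\end{aligned}$$
The first line restricts $a_\ell$ only through earlier choices. The second restricts $t_h$ only through earlier choices, and it can be met by (S3).

**Step 3: means.** For $\eta>0$, choose $\mu_\ell$ so that each $\ell\in K$ has virtual value $1-\eta\ell$ at $p$. Let $\xi^h=p+\eta t_h\delta^h$. By (S2), the virtual value of $\ell$ at $\xi^h$ is
$$1+\eta\big[-\ell+a_\ell t_h(J\delta^h)_\ell\big]+o(\eta).$$

For $\ell\le h$, the bracket is at most $-(r+3)$. For $\ell>h$, it lies within $1/4$ of $-\ell$. Bidder $h+1$ thus has the largest bracket, by at least $1/2$.

Fix $\eta$ so small that, at every $\xi^h$, bidder $h+1$ has a positive virtual value that is strictly the highest in $K$. Give bidders outside $K$ unit scales and shifts so negative that their virtual values are negative at $\xi^0,\dots,\xi^r$. The members of $K$ are pairwise exclusive, so $\{h+1\}$ is the unique optimal set at $\xi^h$.

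**Step 4: the deadlock.** For $i\in K$, put $w^i=\xi^{i-1}$. By (S3), $w^i_i=p_i$, and $i$ wins strictly there. Choose any $h\ne i-1$ and put $u^i=\xi^h+\epsilon e_i$. Then $u^i_i>p_i$, and for small $\epsilon>0$ bidder $i$ still loses strictly. This is a deadlock.

In both S4.3 and S4.4 the constructed version is regular. Lemmas 5.3 and 3.1 give $\mathrm{OBV}<\mathbb EV=\mathrm{OPT}$, so statement 2 fails. ∎

## S5 The prior families

### S5.1 Proof of Theorem 6.1

Let $m_i^Y$ be the conditional inverse hazard rates of $Y$. We first show that $Y$ satisfies Assumption 1 and that some strictly positive vector $d$ satisfies
$$m_i^Y(y+td)\le m_i^Y(y)\qquad\text{for all }i,\ y\text{ and }t\ge0.\tag{S4}$$

**Normal vectors.** Affiliation follows from $\partial_i\partial_j\log f=-Q_{ij}\ge0$. As in [20],
$$m_i^Y(y)=\sigma_iR\big(\sigma_i(Q(y-\mu))_i\big),\qquad\sigma_i=Q_{ii}^{-1/2},$$
where $R$ is the Mills ratio, which is smooth and decreasing. The inverse of a positive definite M-matrix is entrywise nonnegative and has a positive diagonal. Hence $d=Q^{-1}\mathbf 1$ is strictly positive. Moving along $d$ raises every argument of $R$, which proves (S4).

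**Shock networks.** After shifting and rescaling, assume $\mu=0$ and $d=\mathbf 1$. Let $g$ be the density of $Y$. Marginals of log-concave densities are log-concave by Prékopa's theorem. So $g$ is positive, continuous and exponentially decaying, which gives finite means and finite, continuous $m_i^Y$.

A log-concave function of a difference of two variables is log-supermodular in those variables. Therefore
$$H(x,t)=\prod_ag_a(x_a-t)\prod_{a<b}g_{ab}(x_a-x_b)$$
is log-supermodular on $\mathbb R^{N+1}$. Integrating out coordinates preserves log-supermodularity [10]. Integrating $H$ over the hidden coordinates gives a constant multiple of $g(y-t\mathbf 1)$. That function is thus log-supermodular in $(y,t)$, which is the $L^\natural$-concavity of $\log g$ in the sense of [16].

Setting $t=0$ shows that $g$ is affiliated. Moreover, for $v\ge0$, the ratio $g(y+ve_i-t\mathbf 1)/g(y-t\mathbf 1)$ is nondecreasing in $t$. Integrating over $v$ proves (S4).

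**Joint regularity.** Let $y\le y'$ be distinct. Let $j$ maximize $(y'_j-y_j)/d_j$, and call the maximum $t>0$. Then $y'\le y+td$, with equality in coordinate $j$. Cross-monotonicity and (S4) give
$$m_j^Y(y')\le m_j^Y(y+td)\le m_j^Y(y).$$

If $s=Y$, the virtual value $y_j-m_j^Y(y)$ therefore rises.

If $s_i=e^{Y_i}$, the density is that of $Y$ at $\log s$, divided by $\prod_is_i$. It is again affiliated, and its virtual values are $e^{y_j}(1-m_j^Y(y))$. The first factor rises and the second does not fall, so a nonnegative virtual value does not fall. Definition 4.1 holds in both cases. ∎

### S5.2 Proof of Corollary 6.2

An affiliated normal prior is regular and satisfies Assumption 2. Its edges are the pairs with $Q_{ij}<0$.

If some edge is a feasible set, S4.3 produces a deadlock by changing only the means. Otherwise every block is pairwise exclusive, by transitivity. Each block is an affiliated normal vector, so it is jointly regular by Theorem 6.1. Theorem 5.1 then gives $\mathrm{ASC}=\mathrm{OPT}$. ∎

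### S5.3 Proof of Proposition 6.3

Let $S=\sum_is_i$. The density on $(0,\infty)^n$ is $\frac12(e^{-S}+\lambda^ne^{-\lambda S})$. The posterior probability of rate $\lambda$ satisfies
$$\pi(S)=\frac{\lambda^ne^{-\lambda S}}{e^{-S}+\lambda^ne^{-\lambda S}},\qquad \pi'=-(\lambda-1)\pi(1-\pi).$$
Hence $\partial_i\partial_j\log f=(\lambda-1)^2\pi(1-\pi)>0$. The prior is affiliated and has one block.

Every bidder has the same inverse hazard rate,
$$m(S)=1-\pi+\frac\pi\lambda,\qquad m'(S)=\frac{(\lambda-1)^2}{\lambda}\,\pi(1-\pi),$$
so Assumptions 1 and 2 hold. The posterior equals $1/2$ at $S=n\log\lambda/(\lambda-1)>0$. The maximum of $m'$ is therefore $\kappa$.

Finally, $J=\mathrm{Id}-m'(S)\mathbf 1\mathbf 1^{\top}$, so $\det J_T=1-|T|\,m'(S)$. Regularity is equivalent to $\kappa\le1$. Condition 3(a) is automatic with one slot, and condition 3(b) is equivalent to $(n-1)\kappa\le1$. Theorem 5.4 completes the proof. ∎
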